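# Randomized Decision Rules and Path-Independent Decision Markets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A principal runs a market to choose among $n$ actions. Othman and Sandholm showed that if he takes the highest-priced action, every pricing rule can be manipulated. We extend this impossibility to all decision rules, including randomized ones, and measure the damage. We study a risk-neutral last trader with correct beliefs who faces arbitrary prices, in markets whose contracts are not rescaled after they are sold.

When all actions are traded through a common pricing rule, no decision rule guarantees more than a $1/n$ fraction of the best success probability. This is the guarantee of ignoring the market. We then consider all path-independent market makers that offer finite profits and are *live*, meaning that their rewards never die out. With deterministic decisions, the infimum of the additive error is exactly $1/2$. With randomized decisions, the best approximation ratio lies between $\max\{5/4,\,2-2/\sqrt{n-1}\}$ and $2$, and the additive error exceeds $1/500$. Finally, for history-dependent market makers, we determine up to absolute constants the tradeoff between rewards, subsidy, stakes and error.

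**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics

**General Terms:** Economics, Theory

**Keywords:** Decision Markets, Randomized Decision Rules, Automated Market Makers, Manipulation

## 1. INTRODUCTION

A firm that runs an internal prediction market usually intends to act on the prices. In a decision market this intention is explicit. There is one contract for each action the firm might take, and the closing prices determine which action is taken. Trades on the other actions are called off. A trader therefore influences which of her own bets will be settled.

The main impossibility of Othman and Sandholm [2010, Theorem 8] is that this influence can be abused. Under the max decision rule, every pricing rule sometimes rewards a trader for making an inferior action win. They leave randomized decision rules for future work. Chen et al. [2011] restore truthfulness by randomizing and also rescaling every contract by the final probability of its action.

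We ask how well a principal can do with ordinary contracts, whose terms are fixed when they are sold. We let him use any decision rule, and we ask only for an approximately best action.

We first consider markets built from a pricing rule. Here the last trader can hold the principal to the guarantee of a uniformly random choice. She can also hold his success probability to about $2/\sqrt n$ when some action is almost certain to succeed.

We then let the principal design the whole market maker, subject to path independence, finite profits and a liveness condition that keeps rewards from vanishing. The table gives the best worst-case guarantees against the last trader.

| Market maker | Decision rule | Approximation ratio | Additive error |
|---|---|---|---|
| Common pricing rule | Any | Exactly $n$ | At least $1-2/\sqrt n$ |
| Live, path-independent | Deterministic | Unbounded | Infimum $1/2$ |
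| Live, path-independent | Any | $2-O(1/\sqrt n)$ to $2$ | $1/500$ to $1/2$ |

Finally, we drop path independence. A small error then becomes possible, and we show that it must be paid for either with a subsidy for every trader or with large stakes.

## 2. MARKETS BUILT FROM PRICING RULES

We begin with the market of Othman and Sandholm and change only its decision rule.

### 2.1 Setting and prior work

There are $n\ge2$ actions. Action $i$ achieves the principal's desired outcome with probability $p_i$. A risk-neutral agent knows $p$, cares only about her profit, and trades last. We write $e_i$ for the $i$th unit vector.

*Definition 1.* A *decision rule* assigns to each market state $y$ a lottery $\phi(y)$ over the actions. It is *deterministic* if every such lottery is a unit vector.

In this section, states and beliefs lie in $(0,1)^n$, and a state lists the prices. Every action is traded through the same *pricing rule*, a continuously differentiable, strictly increasing function $q:(0,1)\to\mathbb R$ from prices to quantities. Let

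$$D(a,t)=\int_t^a(a-r)\,dq(r).$$

This is the expected profit from moving a price from $t$ to the true probability $a$, and it is positive unless $t=a$. Trades on untaken actions are void. Moving the market from $x$ to $y$ therefore has expected profit

$$U(x,y,p)=\sum_i\phi_i(y)\,\big[D(p_i,x_i)-D(p_i,y_i)\big].$$

Let $u_x(p)=\sup_yU(x,y,p)$.

*Definition 2.* A lottery $\psi$ is *acceptable* at $p$ for ratio $k$ if $\psi\cdot p\ge\max_ip_i/k$. It is acceptable for additive error $\epsilon$ if $\psi\cdot p\ge\max_ip_i-\epsilon$. A market *has* that ratio, or that error, if for all $x$ and $p$ the supremum $u_x(p)$ is unchanged when $y$ is restricted to states with acceptable lotteries.

This definition breaks ties in the principal's favor. When it fails, some agent strictly prefers a bad decision to every good one.

Othman and Sandholm [2010] give pricing rules whose ratio approaches one against a particular manipulation, which is raising the price of an inferior action. They set aside lowering the price of the best action, since a later trader would undo it. The last trader has no successor, so we allow her every trade.

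The closest later results concern exact incentives. Chen and Kash [2011] characterize proper scoring for randomized decision rules. Chen et al. [2011, 2014] prove that a strictly proper decision market must give every action positive probability. They also show that this suffices when scores are divided by the final probability of the chosen action. Wang and Pfeiffer [2021] implement that rescaling with securities. Oesterheld and Conitzer [2020] show that proper rules for recommendations amount to selling shares in the principal's project, and that exact incentives for several experts exclude short selling. Other designs use a proxy signal [Wang and Pfeiffer, 2023] or competition between experts who know the same probabilities [Hudson, 2025].

The full-support theorem does not rule out good approximate decisions, and it places no restriction on randomized rules that do have full support. Our lower bounds address both cases.

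### 2.2 An impossibility result for every decision rule

The manipulation is to bet against many poor actions and then keep the good action from being chosen.

EXAMPLE 1. *Let $n=100$ and $q(r)=r$. Whatever the decision rule, some action $i$ has probability at most $.01$ when all prices are $.1$. Suppose that $p_i=.9$, that every other action succeeds with probability $.1$, and that all prices stand at $.9$. By lowering every price to $.1$, the agent earns at least $.32\times.98$. Any trade that gives action $i$ probability above $.02$ earns less. The principal's chance of success falls from $.9$ to at most $.116$.*

Say that $(x,p)$ *forces the success probability below $w$* if

$$\sup\{U(x,y,p):\phi(y)\cdot p\ge w\}<u_x(p).$$

LEMMA 1. *Let $0<a<b<1$ and $t\ne a$, and put*

$$\sigma=\frac1n\left(1+\frac{D(b,a)}{D(a,t)}\right).$$

*For any decision rule, some $(x,p)$ with $\max_ip_i=b$ forces the success probability below every $w>a+b\sigma$.*

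PROOF. Let $y^0=(a,\dots,a)$ and choose $i$ with $\phi_i(y^0)\le1/n$. Set $p_i=x_i=b$. For $j\neq i$, set $p_j=a$ and $x_j=t$. Then

$$U(x,y^0,p)=D(a,t)-\phi_i(y^0)\big[D(a,t)+D(b,a)\big]\ge(1-\sigma)D(a,t).$$

Action $i$ is correctly priced at $x$, so every $y$ has $U(x,y,p)\le(1-\phi_i(y))D(a,t)$. If $\phi(y)\cdot p\ge w$, then $\phi_i(y)\ge(w-a)/b>\sigma$. ■

THEOREM 1. *Fix any pricing rule, any decision rule and any $\gamma>0$.*

*(a) Some $(x,p)$ forces the success probability below $(1/n+\gamma)\max_ip_i$.*

*(b) Some $(x,p)$ with $\max_ip_i\ge1-\gamma$ forces the success probability below $2/\sqrt n+\gamma$.*

PROOF. We choose the parameters of Lemma 1. If $q$ is unbounded, then for each $a$ the quantity $D(a,t)$ is unbounded as $t$ approaches one end of $(0,1)$. So $\sigma$ can be brought arbitrarily close to $1/n$ for any $a$ and $b$. Taking $a$ near $0$ and $b$ near $1$ proves both parts.

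Now let $q$ be bounded. Scale it so that $dq$ is the distribution of a random variable $Y$, with mean $m$.

For (a), fix a large $K$, set $b=Ka$ and $t=1/2$, and let $a\to0$. Then $D(b,a)\le b\to0$, while $D(a,1/2)$ has a positive limit. Hence $(a+b\sigma)/b\to1/K+1/n$.

For (b), let $\tau=1/\sqrt n$. If $m\ge\tau/2$, let $a\to0$ and $b,t\to1$. Then $D(a,t)\to m$ and $D(b,a)\to1-m$, so

$$a+b\sigma\to\frac1{nm}\le2\tau.$$

If $m<\tau/2$, take $a=\tau$, $b\to1$ and $t\to0$. Then $D(a,t)\to\mathbb E(\tau-Y)_+>\tau/2$. Markov's inequality gives

$$D(b,a)\le(1-\tau)\,\mathbb P(Y>\tau)\le(1-\tau)/2.$$

In the limit $\sigma\le1/(n\tau)=\tau$, and again $a+b\sigma\le2\tau$. ■

The uniform lottery has ratio $n$, so part (a) is tight. With two actions and the max decision rule, part (a) recovers the conclusion that an agent profits from making the inferior action win.

## 3. GENERAL MARKET MAKERS

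Theorem 1 uses the fact that each action has its own contract. We now allow arbitrary securities and arbitrary interactions between their prices.

### 3.1 Setting

*Definition 3.* A *path-independent market* is a set of states. Each state $x$ has a lottery $\phi(x)$ and affine functions $v^x_1,\dots,v^x_n$ on $[0,1]$. The values $v_i^x(1)$ and $v_i^x(0)$ are the total net payments to traders if action $i$ is taken and the outcome is, respectively, achieved or missed. An agent may move from any state $x$ to any state $y$, and she is paid the difference. Writing $v^x(p)=(v_i^x(p_i))_i$, her expected profit is

$$U(x,y,p)=\phi(y)\cdot\big(v^y(p)-v^x(p)\big).$$

Beliefs now range over $[0,1]^n$. We assume throughout that $u_x(p)$ is finite, as it is whenever the market maker has bounded loss. The definition covers market scoring rules [Hanson, 2003] and cost-function market makers [Abernethy et al., 2013] on any securities that depend on the action and the outcome. These include bets on which action is taken. Definition 2 applies unchanged.

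A market that pays nothing leaves every agent indifferent, and so meets every guarantee when ties favor the principal. We exclude markets that can be driven arbitrarily close to this condition.

*Definition 4.* A market is *$\lambda$-live* if $\max\{u_x(e_j/3),\,u_x(e_j)\}\ge\lambda$ for every state $x$ and action $j$. It is *live* if this holds for some $\lambda>0$.

Consider two agents who believe that only action $j$ can work, one putting its chance at $1/3$ and the other at $1$. Liveness asks that at least one of them can earn $\lambda$. For instance, every pricing rule with bounded loss is live under the max decision rule.

We use three facts repeatedly. Staying put gives $u_x\ge0$. Subtracting the same functions from every $v^x$ changes no profit. The third fact compares two states.

LEMMA 2. *Suppose a market meets a guarantee of either kind in Definition 2. For all $x$, $y$ and $p$, some lottery $\psi$ that is acceptable at $p$ satisfies*

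$$u_y(p)-u_x(p)=\psi\cdot\big(v^x(p)-v^y(p)\big).$$

PROOF. We have $U(y,z,p)=U(x,z,p)+\phi(z)\cdot(v^x(p)-v^y(p))$. Taking the supremum over $z$ with acceptable lotteries shows that the left side of the claim is at most the maximum of the right side over acceptable $\psi$. Exchanging $x$ and $y$ shows that it is at least the minimum. The acceptable lotteries form a compact convex set, so the value is attained. ■

Our constructions use the asymmetric scoring rule of Othman and Sandholm [2010]. Its expected score for report $a$ and true probability $s$ is

$$S(a,s)=2as-a^2=s^2-(s-a)^2\in[-1,1].$$

### 3.2 Deterministic decision rules

THEOREM 2. *No live path-independent market with a deterministic decision rule has a finite ratio, or an additive error below $1/2$. For every $\xi>0$, some such market has additive error $1/2+\xi$.*

PROOF. Suppose one of the excluded guarantees holds. Let $s=1/2$ in the additive case, and choose $0<s<1/k$ for ratio $k$. Only action 1 is acceptable at $e_1$ and at $e_1+se_2$. Only action 2 is acceptable at $se_2$.

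Let $V_i$ be the pointwise supremum of $v_i^y$ over states that choose $i$. Given $\gamma>0$, take a state $x$ that chooses action 1 and has $v_1^x(1)\ge V_1(1)-\gamma$. The functions $h_i=V_i-v_i^x$ are convex, and $u_x(p)=\max_ih_i(p_i)$.

The beliefs $se_2$ and $e_1+se_2$ give

$$h_1(0)\le h_2(s)\le h_1(1)\le\gamma.$$

Hence $h_1\le\gamma$ on $[0,1]$. The belief $e_1$ gives $h_i(0)\le\gamma$ for $i\ne1$. So $u_x(e_1/3)$ and $u_x(e_1)$ are both at most $\gamma$, and the market is not live.

For the construction, let the states be pairs $(j,a)$ with $a\in[0,1]$. State $(j,a)$ chooses $j$. It has $v_j(s)=s-1/2+\xi S(a,s)$ and $v_i=0$ for $i\neq j$.

The best trade that keeps action $j$ earns $\xi(p_j-a)^2\in[0,\xi]$. The best trade that switches to $i$ earns $p_i-1/2+\xi p_i^2$. These expressions show that the market is live. If the agent keeps $j$, every other action has $p_i\le1/2+\xi$. If she switches, she picks the best other action, and it has $p_i\ge1/2-\xi$. Either way the error is at most $1/2+\xi$. ■

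### 3.3 Randomized decision rules

#### 3.3.1 Multiplicative guarantees

Randomization brings the ratio down to a constant. The idea is to flip a coin between the new recommendation and the one it replaces, so that displacing a recommendation does not void it.

THEOREM 3. *For every $n\geq2$, some live path-independent market with bounded loss has ratio $2$, and hence additive error $1/2$. Every optimal trade in it names a best action and that action's true probability.*

PROOF. A state is a triple $(j,a,l)$, where $j\ne l$ are actions and $a\in[0,1]$. Its lottery is $(e_j+e_l)/2$. It has $v_j(s)=S(a,s)-2$ and $v_i=0$ for $i\ne j$. Moving from $(j,a,l)$ to $y=(j',a',l')$ earns

$$\tfrac12\big(S(a',p_{j'})-2\big)+\phi_j(y)\big(2-S(a,p_j)\big).$$

The last bracket is positive, and the agent can have $\phi_j(y)=1/2$ whichever $j'$ she names. She therefore does so, and earns $\frac12[S(a',p_{j'})-S(a,p_j)]$. This is maximized exactly when $j'$ is a best action and $a'=p_{j'}$.

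At the belief $se_i$, her profit is $(s-a)^2/2$ if $i=j$ and $(s^2+a^2)/2$ otherwise. So the market is $1/18$-live. ■

This market is asymptotically optimal.

THEOREM 4. *If a live path-independent market, with any decision rule, has ratio $k$, then*

$$k\ \ge\ 1+\left(1+\frac1{\sqrt{n-1}}\right)^{-2}\ \ge\ \max\left\{\frac54,\ 2-\frac2{\sqrt{n-1}}\right\}.$$

PROOF. The second inequality is elementary. For the first, we may assume $1<k<2$. Put

$$\rho=\frac1k,\qquad\beta=\frac{1-\rho}{n-1},\qquad\delta=\sqrt{\beta/\rho}\in(0,1).$$

We will prove

$$1-\rho\ge\rho(1-\delta)^2.\tag{1}$$

Since $(1-\rho)/\rho=k-1$, this reads $\sqrt{k-1}\ge1-\sqrt{k-1}/\sqrt{n-1}$, which is the claim.

Let $t\in(0,1]$. A lottery is acceptable at $te_i$ exactly when $\psi_i\ge\rho$. A lottery acceptable at $t(e_i+\delta e_j)$, where $i\neq j$, has $\psi_i+\delta\psi_j\ge\rho$. Therefore it has

$$(1-\delta)\psi_j\le1-\rho.\tag{2}$$

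*Step 1: a normal form.* The function $t\mapsto u_x(te_j)$ is a finite supremum of affine functions on $[0,1]$, so it is continuous. Fix states $x,y$ and let $w=v^x(0)-v^y(0)$. Apply Lemma 2 at $te_j$ and let $t\to0$. For every $j$, this gives a lottery $\psi$ with $\psi_j\ge\rho$ and $u_y(0)-u_x(0)=\psi\cdot w$. Taking $j$ to be a largest and then a smallest coordinate of $w$, we get

$$\rho\max_iw_i+(1-\rho)\min_iw_i\le\rho\min_iw_i+(1-\rho)\max_iw_i.$$

As $\rho>1/2$, all coordinates of $w$ are equal.

Subtract the payments of a fixed state $x_0$ from those of every state. We can then write $v_i^y(s)=c(y)-d_i(y)s$, with $d(x_0)=0$. Since $u_{x_0}(0)$ is finite, we can subtract a further constant so that $\sup_yc(y)=0$. Now

$$U(x,y,p)=c(y)-c(x)+\sum_i\phi_i(y)\big(d_i(x)-d_i(y)\big)p_i.$$

*Step 2: small beliefs.* Define

$$L_i(r,t)=\inf_y\big[\phi_i(y)(d_i(y)-r)-c(y)/t\big].$$

This is 1-Lipschitz in $r$. When $r=d_i(x)$ for a state $x$, it equals $-(u_x(te_i)+c(x))/t$. For such $r$ we have two facts.

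(i) The infimum is unchanged if we require $\phi_i(y)\ge\rho$.

(ii) States within $1$ of the infimum have $c(y)\to0$ as $t\to0$.

Fact (i) is the guarantee. For (ii), every $y$ satisfies $\phi_i(y)(d_i(y)-r)\ge L_i(r,1)+c(y)$. A state within $1$ of the infimum therefore has

$$0\le-(1-t)c(y)\le tL_i(r,t)+t\big(1-L_i(r,1)\big).$$

The right side tends to $-u_x(0)-c(x)=0$.

Let $m_i$ be the lower limit of $d_i(y)$ as $c(y)\to0$ over states with $\phi_i(y)\ge\rho$. Such states exist by (i) and (ii). Also $m_i>-\infty$, because $\phi_i(y)d_i(y)\ge L_i(0,1)+c(y)$.

*Step 3: every $m_i$ is finite.* For $r=d_i(x)$, facts (i) and (ii) give $\liminf_{t\to0}L_i(r,t)\ge-|m_i-r|$. Such $r$ come arbitrarily close to $m_i$, so $\liminf_{t\to0}L_i(m_i,t)\ge0$.

In this step, subtract $m_i$ from each $d_i$, so that $m_i=0$. There is then a function $\omega(t)\ge0$, tending to $0$ with $t$, such that

$$c(y)/t-\phi_i(y)d_i(y)\le\omega(t)\quad\text{for all }y\text{ and }i.$$

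Since $c\le0$, it follows for $t\le1/2$ and $\sum_lp_l\le2$ that

$$c(y)/t-\sum_l\phi_l(y)d_l(y)p_l\le2\omega(2t).$$

For each $i$, choose a sequence of states $z_i$ with $\phi_i(z_i)\ge\rho$, $c(z_i)\to0$ and $d_i(z_i)\to0$. We suppress the sequence index. Let $t\to0$ slowly enough that every $c(z_i)/t\to0$.

Apply the guarantee at the belief $tp$. For any state $x$ and any $z\in\{z_1,\dots,z_n\}$, it gives

$$\sum_l\phi_l(z)\big(d_l(x)-d_l(z)\big)p_l\le\max_\psi\sum_l\psi_l\,d_l(x)\,p_l+o(1).\tag{3}$$

Here $\psi$ ranges over the lotteries acceptable at $p$, and the error is uniform in $x$.

Next we show that $d_j(z_i)$ is eventually bounded below by a positive constant when $i\ne j$. Apply liveness for action $j$ at a late term of the sequence $z_j$. It yields a state $y$ with $d_j(y)=-g<0$, which we now fix. Taking $x=y$, $z=z_i$ and $p=e_j$ in (3) gives

$$\phi_j(z_i)\big(g+d_j(z_i)\big)\ge\rho g-o(1).$$

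As $\phi_j(z_i)\le1-\rho$, we obtain $d_j(z_i)\ge g(2\rho-1)/(1-\rho)-o(1)$, as required.

The sum of $\phi_j(z_i)$ over all ordered pairs $i\ne j$ is at most $n(n-1)\beta$. So some pair has $\phi_j(z_i)+\phi_i(z_j)\le2\beta$. For this pair, the two nonnegative numbers

$$\phi_i(z_j)\frac{d_i(z_j)}{d_j(z_i)}\qquad\text{and}\qquad\phi_j(z_i)\frac{d_j(z_i)}{d_i(z_j)}$$

have product at most $\beta^2$. Label the pair so that the first is at most $\beta$.

Take $x=z_i$, $z=z_j$ and $p=e_i+\delta e_j$ in (3). Divide by $d_j(z_i)$, use (2), and pass to the limit. The result is

$$\delta\rho-\beta\le\delta\,\frac{1-\rho}{1-\delta}.$$

Since $\beta=\rho\delta^2$, this is (1).

*Step 4: some $m_l$ is infinite.* Here we keep $d(x_0)=0$. By (i) and (ii), $L_l(0,t)\to\infty$ as $t\to0$. For each small $t$, let $j$ minimize $L_j(0,t)$. Choose a state $y$ with $\phi_j(y)\ge\rho$ that is within $1$ of that infimum. Then $c(y)\to0$.

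Write $E_i=\phi_i(y)d_i(y)$. By the choice of $j$,

$$E_i\ge E_j-1\quad\text{for all }i.\tag{4}$$

For each fixed $t'$ we also have $E_i\ge L_i(0,t')+c(y)/t'$. Hence every $E_i$ is bounded below, and $E_l\to\infty$. Together with (4), this shows that $N=\max_{i\ne j}d_i(y)\to\infty$.

Summing (4) over $i\ne j$ gives $(n-1)(E_j-1)\le(1-\rho)N$. Therefore

$$-O(1)\le d_j(y)\le\delta^2N+2.$$

Let $i\neq j$ attain $N$, and let $p=e_j+\delta e_i$. For every state $z$,

$$U(y,z,p)=U(x_0,z,p)+c(x_0)-c(y)+\phi_j(z)d_j(y)+\delta\phi_i(z)N.$$

If $\phi(z)$ is acceptable, then (2), with $i$ and $j$ exchanged, bounds this by

$$O(1)+\big[(1-\phi_i(z))\delta^2+\delta\phi_i(z)\big]N\le O(1)+\big[\delta^2+\delta(1-\rho)\big]N.$$

On the other hand, fix in advance, for each action, a state that gives it probability at least $\rho$. Moving to the state fixed for action $i$ earns at least $\delta\rho N-O(1)$.

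The guarantee thus requires $\rho\le\delta+1-\rho$, that is, $1-\delta\le2(1-\rho)$. Hence $\rho(1-\delta)^2\le4\rho(1-\rho)^2\le1-\rho$, which is (1). ■

#### 3.3.2 Additive guarantees

The proof of Theorem 4 uses beliefs near zero, where the principal has little to lose. The next result shows that he also suffers a constant absolute loss. We have not optimized the constant.

THEOREM 5. *No live path-independent market, with any decision rule, has additive error $1/500$ or less.*

PROOF. Suppose the market has additive error $\epsilon=1/500$. A *test belief* has all coordinates in the grid $\{0,\frac13,\frac23,1\}$ and has a unique largest coordinate $j$. We say that it *favors* $j$. A lottery acceptable at such a belief has $\psi_j\ge1-3\epsilon$.

Let $\Lambda(x)$ be the maximum of $u_x$ over test beliefs. Liveness gives $\Lambda\ge\lambda>0$. We show that for every state $x$, some state $y$ has $\Lambda(y)\le\frac23\Lambda(x)$. Iterating then gives a contradiction.

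*Step 1: responses to test beliefs.* Normalize so that $v^x=0$, and fix $\gamma>0$. For each test belief $p$, choose a state $z_p$ with an acceptable lottery and $U(x,z_p,p)\ge u_x(p)-\gamma$. Let $Z_j$ be the set of states chosen for beliefs that favor $j$, and let $Z=\bigcup_jZ_j$.

Let $R$ be the length of the smallest interval containing all values $v_i^z(s)$ with $z\in Z$. Put $\eta=3\epsilon R+\gamma$. If $z\in Z$ and $\psi_j\ge1-3\epsilon$, then $\psi\cdot v^z(p)$ is within $3\epsilon R$ of $v_j^z(p_j)$.

For $y\in Z$, define the convex functions

$$V_i=\max_{z\in Z_i}v_i^z,\qquad h_i^y=V_i-v_i^y.$$

Moving to a state in $Z_i$ shows that, for all $p$ and $i$,

$$u_x(p)\ge V_i(p_i)-\eta,\qquad u_y(p)\ge h_i^y(p_i)-2\eta.\tag{5}$$

If $p$ is a test belief that favors $j$, the choice of $z_p$ and Lemma 2 give

$$u_x(p)\le v_j^{z_p}(p_j)+\eta,\qquad u_y(p)\le h_j^y(p_j)+2\eta.\tag{6}$$

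Combine these with $u_y\ge0$. For $i\ne j$ and grid points $s<s'$, we get

$$h_i^y(s)\le h_j^y(s')+4\eta,\qquad h_j^y(s')\ge-2\eta.\tag{7}$$

*Step 2: each $V_j$ is nearly affine.* Choose $y_j\in Z_j$ with $h_j^{y_j}(1)=0$, and let $\ell_j=v_j^{y_j}$. Two applications of (7) give $h_j^{y_j}(0)\le8\eta$. By convexity,

$$0\le V_j(s)-\ell_j(s)\le8\eta(1-s).\tag{8}$$

For $y\in Z$, let $g_i^y=\ell_i-v_i^y$. This function is affine, and $h_i^y(s)-8\eta(1-s)\le g_i^y(s)\le h_i^y(s)$.

*Step 3: the responses nearly coincide.* We claim that if $y\in Z_j$ and $h_j^y(1)\le A$, then for every $i$,

$$-A-20\eta\le g_i^y\le h_i^y\le2A+16\eta\quad\text{on }[0,1].\tag{9}$$

Drop the superscript $y$. For $i\neq j$, (7) bounds both $h_i(0)$ and $h_i(\frac23)$ by $A+4\eta$. For $i=j$, two applications of (7) give $h_j(0)\le A+8\eta$, and convexity gives $h_j(\frac23)\le A+4\eta$. By (7) and (8), every $i$ also has $g_i(\frac13)\ge-8\eta$ and $g_i(1)\ge-2\eta$. Therefore

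$$h_i(1)=g_i(1)=2g_i(\tfrac23)-g_i(\tfrac13)\le2A+16\eta,$$

$$g_i(0)=2g_i(\tfrac13)-g_i(\tfrac23)\ge-A-20\eta.$$

The claim follows because $h_i$ is convex and $g_i$ is affine.

Now take any $y=z_p\in Z_j$. The first inequalities in (5) and (6) give $g_j(p_j)\le h_j(p_j)\le2\eta$. Since $h_j\ge0$, we have $g_j(0)\ge-8\eta$. Extrapolating from $0$ and $p_j\ge\frac13$ gives $h_j(1)=g_j(1)\le22\eta$. So (9) applies with $A=22\eta$, and

$$\ell_i-60\eta\le v_i^y\le\ell_i+42\eta\quad\text{for all }y\in Z\text{ and all }i.\tag{10}$$

*Step 4: contraction.* By (5), $\ell_i\le\Lambda(x)+\eta$ on $[0,1]$. By (6), (8) and $u_x\ge0$, we have $\ell_i(1)\ge-\eta$ and $\ell_i(\frac13)\ge-\frac{19}3\eta$. Hence

$$\ell_i(0)=\tfrac12\big(3\ell_i(\tfrac13)-\ell_i(1)\big)\ge-\tfrac12\Lambda(x)-10\eta.$$

With (10), this gives $R\le\frac32\Lambda(x)+113\eta$. Substituting into $\eta=3R/500+\gamma$ yields

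$$161\,\eta\le\tfrac92\Lambda(x)+500\gamma.$$

Finally, apply (9) to $y_1$ with $A=0$, and then apply (6):

$$\Lambda(y_1)\le18\eta\le\frac{81\Lambda(x)+9000\gamma}{161}.$$

For small $\gamma$, this is at most $\frac23\Lambda(x)$. ■

### 3.4 An alternative market design: dropping path independence

We now let the terms of trade depend on the whole history, which allows fees and changing liquidity. Contracts are still final when sold.

*Definition 5.* A *sequential market* for $T$ agents posts a menu after each history. An offer on the menu consists of a lottery $\phi$ and affine payments $f_1,\dots,f_n$. An agent who accepts it is paid according to $f_i$ if action $i$ is eventually taken. Abstaining is the offer with zero payments and the current lottery. The principal uses the last lottery. The market has *stakes* $M$ if all $|f_i|\le M$. It has *subsidy* $B$ if total payments never exceed $B$, for any history, action and outcome.

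An agent who trades last values an offer at $\phi\cdot f(p)$. Definitions 2 and 4 then apply to each menu.

THEOREM 6. *Let $n\ge2$, $T\ge1$, $B,M>0$ and $0<\epsilon\le1/2$. Every $\lambda$-live sequential market with subsidy $B$, stakes $M$ and additive error $\epsilon$ satisfies*

$$\lambda\le\min\{B,\ M,\ B/T+14\epsilon M\}.$$

*Conversely, some such market has $\lambda\ge\frac1{72}\min\{B,\,M,\,B/T+\epsilon M\}$.*

PROOF. The first agent's expected profit is at most $B$ and at most $M$. For the third bound, fix any menu and let $u$ be its best-profit function. Let

$$p'=\tfrac13e_1+\tfrac23e_2,\qquad p''=e_1+\tfrac23e_2.$$

Consider the three changes of belief $e_1/3\to p'$, $p'\to p''$ and $e_1\to p''$. Each moves one coordinate by $2/3$. An offer acceptable at the old belief gives that coordinate's action probability at most $3\epsilon$. Each $f_i$ has slope at most $2M$ in absolute value, so each change lowers $u$ by at most $4\epsilon M$. Liveness therefore gives $u(p'')\ge\lambda-8\epsilon M$.

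An offer acceptable at $p''$ has $\phi_1\ge1-3\epsilon$, so its value is within $6\epsilon M$ of $f_1(1)$. Hence, for any $\gamma>0$, every menu contains an offer with $f_1(1)\ge\lambda-14\epsilon M-\gamma$. If $T$ agents in turn accept such offers, the subsidy bound gives $B\ge T(\lambda-14\epsilon M-\gamma)$. Let $\gamma\to0$.

For the converse, put

$$W=1+S\in[0,2],\qquad\alpha=\tfrac18\min\{B/T,M\},\qquad\alpha'=\tfrac18\min\{B,\epsilon M\}.$$

The market keeps a current recommendation $(j,a)$, initially arbitrary. An agent may replace it by any $(j',a')$, on the following terms.

- The lottery gives $1-\epsilon$ to $j'$. It gives $\epsilon$ to $j$, or to some other action if $j'=j$.
- If $j'$ is taken, she is paid $(\alpha+\alpha')W(a',\cdot)/(1-\epsilon)$.
- If $j$ is taken, she is charged $\alpha'W(a,\cdot)/\phi_j$, where $\phi$ is the lottery of her offer.

Her expected profit is

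$$(\alpha+\alpha')W(a',p_{j'})-\alpha'W(a,p_j).$$

The second term is the same for all these offers. So the best one names a best action and its true probability. It earns at least $\alpha$, which beats abstaining, and the error is at most $\epsilon$.

At one of the beliefs $e_i/3$ and $e_i$ she earns at least $\alpha+\alpha'/9$, by the calculation in Theorem 3. This is at least the claimed value of $\lambda$.

The stakes are at most $\max\{4(\alpha+\alpha'),\,2\alpha'/\epsilon\}\le M$. Since $\phi_j\le1-\epsilon$, each charge covers the $\alpha'$ part of the payment to the agent being replaced. Total payments are therefore at most $4\alpha T+4\alpha'\le B$. ■

The division by action probabilities is the device of Chen et al. [2011]. Here it is applied once, at the time of the trade, and to at most two actions. A constant reward then needs only a constant subsidy and stakes of order $1/\epsilon$, for any $n$ and $T$. In their construction, some action's scores are multiplied by at least $(n-1)/\epsilon$ when one action is sure to succeed and the rest are sure to fail.

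Their market achieves more in two respects. It elicits the probabilities of all actions, and it keeps the expected payoffs of earlier traders independent of later trades. Our guarantee concerns only the recommended action and an agent who trades last.

## 4. CONCLUSION

We showed that the manipulability of decision markets does not depend on the max decision rule. With a common pricing rule and contracts that are not rescaled, no decision rule has a better ratio against the last trader than a uniformly random choice. Among live path-independent markets, the best ratio tends to $2$ as the number of actions grows, and a constant additive error is unavoidable. For history-dependent markets, the attainable reward has order $\min\{B,M,B/T+\epsilon M\}$.

Two constants remain open. The best additive error of a live path-independent market with randomized decisions lies between $1/500$ and $1/2$. The exact ratio for a fixed number of actions is also undetermined.

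Our bounds are worst-case over market states and beliefs. It would be useful to know how much of the loss survives when forward-looking traders share a prior and the closing state arises in equilibrium.
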